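# A relaxed multi-step Tseng algorithm for nonmonotone variational inclusions in uniformly convex smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate zeros of $A+B$ that are fixed points of a relatively nonexpansive mapping, where $A$ is $L$-Lipschitz and $B$ is maximal monotone. Adamu, Kumam, Kitkuan and Padcharoen obtained strong convergence for monotone $A$ in 2-uniformly convex, uniformly smooth spaces. We obtain it in every uniformly convex smooth Banach space, without monotonicity of $A$, when $A+B$ is $\rho$-cohypomonotone with $\rho L<1/4$ and a solution exists. A shrinking projection variant needs only a common weak Minty solution. Both algorithms use metric resolvents of $B$. With $K$ resolvents and $K+1$ evaluations of $A$ per iteration they admit $\rho L<K/(4(K+1))$. For each $K$, no deterministic separation step with $K+1$ evaluations has a better constant in all finite-dimensional $\ell_p$ spaces, $1<p\le2$. In a space with 2-uniform convexity constant $\mu$, a second step extends the range to $\rho L<\max\{1/4,\mu\}$.

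*Key words and phrases:* Tseng algorithm, cohypomonotone operator, weak Minty solution, relatively nonexpansive mapping, strong convergence.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality map $J$. Given $A:E\to E^*$, $B:E\to2^{E^*}$ and $T:E\to E$, we study the problem

$$\text{find } x\in E \text{ such that } 0\in(A+B)x \text{ and } Tx=x, \tag{1.1}$$

whose solution set is denoted by $\Omega$.

When $E$ is a Hilbert space, $T=I$, $A$ is monotone and Lipschitz, and $B$ is maximal monotone, Tseng [22] solved (1.1) by the iteration

$$y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).$$

Shehu [18] carried this method over to 2-uniformly convex, uniformly smooth spaces. Further Banach space versions appear in [13, 21]. Adamu et al. [1] added relaxation, inertia and the fixed point constraint.

**Theorem 1.1** ([1, Theorems 3.5 and 3.6]). *Let $E$ be 2-uniformly convex and uniformly smooth. Let $A$ be monotone and $L$-Lipschitz, $B$ maximal monotone and $T$ relatively nonexpansive, with $\Omega\neq\emptyset$. Under suitable conditions on the parameters, the sequence defined by*

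$$\begin{cases}w_n=J^{-1}\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big),\\ y_n=(J+\lambda_nB)^{-1}(Jw_n-\lambda_nAw_n),\\ z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Aw_n)\big),\\ u_n=J^{-1}\big(\beta_nJz_n+(1-\beta_n)JTz_n\big),\\ x_{n+1}=J^{-1}\big((1-\theta_n)Jw_n+\theta_n(\gamma_nJu+(1-\gamma_n)Ju_n)\big)\end{cases} \tag{1.2}$$

*converges strongly to a point of $\Omega$.*

**Remark 1.1.** These results assume monotonicity, which excludes nonconvex–nonconcave min-max problems. A recent Hilbert space result of Le et al. [11] drops monotonicity of the individual operators but keeps it for their sum.

Two weaker conditions are standard in Hilbert spaces. For $\rho\ge0$, the operator $A+B$ is *$\rho$-cohypomonotone* [5] if

$$\langle y-y',v-v'\rangle\ge-\rho\|v-v'\|^2\quad\text{whenever } v\in(A+B)y,\ v'\in(A+B)y'. \tag{1.3}$$

The set of *weak Minty points* [6] is

$$\mathcal M_\rho=\{p\in E:\ \langle y-p,v\rangle\ge-\rho\|v\|^2\ \text{ whenever } v\in(A+B)y\}. \tag{1.4}$$

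Under (1.3), every zero of $A+B$ lies in $\mathcal M_\rho$.

In Euclidean spaces, Diakonikolas et al. [6] treated the range $\rho L<1/8$ for $B=0$. Pethick et al. [15] reached $1/2$ for inclusions. Fan et al. [7] reached $1-1/e$ by using several steps. Alacaoglu et al. [2] reached $1$; see also [16].

Less is known in other spaces. Residual bounds for equations ($B=0$) in finite-dimensional $\ell_p$ spaces are given in [6]. Gárciga Otero and Iusem [8] studied nonmonotone proximal methods in reflexive spaces, but their subproblems involve the whole operator. We know of no strongly convergent Tseng-type method under (1.3) or (1.4) in non-Hilbert spaces.

**Question.** Can monotonicity be removed from Theorem 1.1, with a bound on $\rho L$ that does not deteriorate with the geometry of $E$?

For algorithm (1.2) itself the answer is negative, however small $\rho L$ is (Example 3.1). We therefore replace its second and third lines and prove the following.

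- In every uniformly convex smooth space, the new relaxed inertial Halpern algorithm converges strongly if (1.3) holds with $\rho L<1/4$ and $\Omega\ne\emptyset$ (Theorem 3.1). Thus monotonicity of $A$, 2-uniform convexity and uniform smoothness are all removed.
- For the same range, a shrinking projection algorithm converges strongly if $\mathcal M_\rho$ contains a fixed point of $T$. No weak continuity of $A$ is needed (Theorem 3.2).
- Both results rest on a step with $K+1$ evaluations of $A$ and constant $K/(4(K+1))$ (Lemma 3.1). This constant is optimal for every $K$ among deterministic steps that work in all the spaces of Theorem 1.1 (Theorem 3.3).
- In 2-uniformly convex spaces the range extends to $\rho L<\max\{1/4,\mu\}$, with $\mu$ defined in Section 2. In Hilbert spaces this is the range $\r L<1$ of [2].

The new ingredients are Lemma 3.1 and its matching lower bound. Several other ideas are borrowed. Projection onto a separating half-space comes from [19, 15]. The combination of a metric step with a Bregman step occurs in [6]. Lemma 3.2 adapts the inner iterations of [2, 16]. The proof of Lemma 3.1 was suggested by the analysis of best-response dynamics in stable games [9].

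## 2. Preliminaries

Unless stated otherwise, $E$ is uniformly convex and smooth. Then $E$ is reflexive, $J$ is a bijection, and $J^{-1}$ is uniformly continuous on bounded sets. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

Direct expansion gives the following properties.

- D1: $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.
- D2: if $\beta\in[0,1]$ and $m=J^{-1}(\beta Jy+(1-\beta)Jz)$, then
$$\phi(x,m)=\beta\phi(x,y)+(1-\beta)\phi(x,z)-\beta\phi(m,y)-(1-\beta)\phi(m,z).$$
- D3: $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle z-x,Jy-Jz\rangle$.

Let $\mu\in[0,1]$ be the largest constant such that $\mu\|x-y\|^2\le\phi(x,y)$ for all $x,y$. It is positive when $E$ is 2-uniformly convex, and $\mu\ge p-1$ in $L_p$ for $1<p\le2$ [23]. If $\mu>0$, then D1 yields

$$\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2,\qquad \phi(x,y)\le\mu^{-1}\|Jx-Jy\|^2. \tag{2.1}$$

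**Definition 2.1.** A mapping $T:E\to E$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* if both of the following hold:

1. $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in E$;
2. $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $x\in F(T)$.

In this case $F(T)$ is closed and convex [12].

**Definition 2.2.** Let $B$ be maximal monotone, and let $c\in E$, $a\in E^*$, $\tau>0$. The *metric resolvent* $R_\tau(c,a)$ is the unique $y\in E$ with

$$J(c-y)\in\tau(a+By).$$

Equivalently, $R_\tau(c,a)=c+(J+\tau B(c+\cdot))^{-1}(-\tau a)$, which is well defined by [17]. It is the backward step of (1.2) with the origin moved to $c$. In a Hilbert space it equals $(I+\tau B)^{-1}(c-\tau a)$.

**Lemma 2.1** ([3]). *Let $C\subset E$ be nonempty, closed and convex. The function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$. For all $y\in C$,*

$$\langle y-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad \phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x).$$

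**Lemma 2.2** ([3]). *For $x\in E$ and $x^*,y^*\in E^*$,*

$$\phi(x,J^{-1}x^*)+2\langle J^{-1}x^*-x,y^*\rangle\le\phi\big(x,J^{-1}(x^*+y^*)\big).$$

**Lemma 2.3** ([10]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

**Lemma 2.4.** *Let $c,a_n,\epsilon_n\ge0$, $0\le\alpha_n\le\alpha<1$ and $\delta_n\in[0,1]$. Assume $\sum\epsilon_n<\infty$, $\delta_n\to0$ and $\sum\delta_n=\infty$. If*

$$a_{n+1}\le(1-\delta_n)\big(a_n+\alpha_n(a_n-a_{n-1})\big)+\delta_nc+\epsilon_n$$

*for all large $n$, then $\limsup a_n\le c$.*

*Proof.* Put $b_n=a_n-c$, $D_n=[a_n-a_{n-1}]_+$, $\kappa=1/(1-\alpha)$ and $\Gamma_n=b_n+\kappa D_n$. For large $n$,

$$b_{n+1}\le(1-\delta_n)(b_n+\alpha D_n)+\epsilon_n\le(1-\delta_n)\Gamma_n+\epsilon_n.$$

Since $(1+\kappa)\alpha<\kappa$, we eventually have $(1+\kappa)\alpha\le(1-(1+\kappa)\delta_n)\kappa$. The first inequality above then gives

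$$(1+\kappa)b_{n+1}-\kappa b_n\le\big(1-(1+\kappa)\delta_n\big)\Gamma_n+(1+\kappa)\epsilon_n.$$

Now $\Gamma_{n+1}$ is the larger of the two left-hand sides. Hence

$$[\Gamma_{n+1}]_+\le(1-\delta_n)[\Gamma_n]_++(1+\kappa)\epsilon_n.$$

Iterating from any large index $m$ gives $\limsup[\Gamma_n]_+\le(1+\kappa)\sum_{n\ge m}\epsilon_n$. Let $m\to\infty$ and use $b_n\le\Gamma_n$. □

## 3. Main result

Throughout, $A:E\to E^*$ is $L$-Lipschitz with $L>0$, and $B$ is maximal monotone. The operator $A$ need not be monotone.

### 3.1. A multi-step Tseng correction

**Definition 3.1.** Let $r>0$. An *$r$-step* is a rule that assigns to every $w\in E$ a pair $(y,v)$ such that

$$v\in(A+B)y,\qquad \langle w-y,v\rangle\ge r\|v\|^2,\qquad \|w-y\|\le C\|v\|, \tag{3.1}$$

where $C$ does not depend on $w$.

**Lemma 3.1.** *Fix an integer $K\ge1$. Given $w\in E$, put $y_0=s_0=w$ and compute, for $k=1,\dots,K$,*

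$$\begin{cases}c_k=\frac1kw+\frac{k-1}ky_{k-1},\qquad \tau_k=\dfrac{K}{Lk(K+1+k)},\\ y_k=R_{\tau_k}(c_k,As_{k-1}),\\ s_k=w+\frac kK(y_k-w).\end{cases} \tag{3.2}$$

*Return $y=y_K$ and $v=\tau_K^{-1}J(c_K-y_K)+Ay_K-As_{K-1}$. This rule is an $r$-step with*

$$r=\frac{K}{4(K+1)L},\qquad C=\frac{3K}{L}.$$

The operator $B$ is sampled at the points $y_k$, and $A$ at the points $s_k$. The two sequences meet at $s_K=y_K$. For $K=1$ in a Hilbert space, $w-\tau_1v$ is Tseng's update.

*Proof.* Put $h=L/K$, $d_k=k(w-y_k)$, $e_k=k(c_k-y_k)$ and $t_k=\|e_k\|$. By (3.2),

$$d_0=0,\qquad d_k=d_{k-1}+e_k,\qquad s_k=w-d_k/K.$$

Define

$$g_k=\tau_k^{-1}J(c_k-y_k)=h(K+1+k)Je_k,\qquad v_k=g_k+As_k-As_{k-1}.$$

Then $b_k:=g_k-As_{k-1}=v_k-As_k$ belongs to $By_k$. In particular, $v=v_K\in(A+B)y$. Since $\|s_k-s_{k-1}\|=t_k/K$,

$$\|v_k-g_k\|\le ht_k,\qquad \|v_k\|\le h(K+2+k)t_k. \tag{3.3}$$

For $k\ge2$ we have

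$$b_k-b_{k-1}=g_k-v_{k-1},\qquad k(k-1)(y_k-y_{k-1})=d_{k-1}-(k-1)e_k.$$

Monotonicity of $B$ therefore gives $\langle d_{k-1}-(k-1)e_k,\,g_k-v_{k-1}\rangle\ge0$. Put $I_k=\langle d_k,v_k\rangle$ and $I_0=0$. Rearranging and using (3.3), we obtain

$$\begin{aligned}\langle d_k,g_k\rangle&\ge I_{k-1}+k\langle e_k,g_k\rangle-(k-1)\langle e_k,v_{k-1}\rangle\\ &\ge I_{k-1}+h(K+1+k)\big(kt_k^2-(k-1)t_kt_{k-1}\big).\end{aligned} \tag{3.4}$$

The resulting bound also holds for $k=1$, with $t_0=0$, because $d_1=e_1$.

Let $P_k=\frac12k(K+2+k)t_k^2$. From $2t_kt_{k-1}\le t_k^2+t_{k-1}^2$ we get

$$\begin{aligned}(K+1+k)\big(kt_k^2-(k-1)t_kt_{k-1}\big)&\ge\tfrac12(K+1+k)\big((k+1)t_k^2-(k-1)t_{k-1}^2\big)\\&=P_k-P_{k-1}+\tfrac{K+1}2t_k^2.\end{aligned} \tag{3.5}$$

Also, (3.3) gives $I_k\ge\langle d_k,g_k\rangle-ht_k(t_1+\dots+t_k)$. With $\bar t=\frac1K\sum_{k=1}^K t_k$, we have

$$\sum_{k=1}^Kt_k(t_1+\dots+t_k)=\tfrac12K^2\bar t^{\,2}+\tfrac12\sum_{k=1}^Kt_k^2.$$

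Combining these facts with (3.4) and (3.5), and summing over $k$, yields

$$\frac{I_K}h\ge P_K+\frac K2\sum_{k=1}^Kt_k^2-\frac{K^2}2\bar t^{\,2}=K(K+1)t_K^2+\frac K2\sum_{k=1}^K(t_k-\bar t)^2.$$

Since $I_K=K\langle w-y,v\rangle$, it follows that

$$\langle w-y,v\rangle\ge h\Big((K+1)t_K^2+\tfrac12(t_K-\bar t)^2\Big). \tag{3.6}$$

By (3.3), $\|v\|\le2h(K+1)t_K$. Hence

$$\langle w-y,v\rangle\ge\frac{\|v\|^2}{4h(K+1)}=r\|v\|^2.$$

Finally, the Cauchy–Schwarz inequality and (3.6) give

$$\|w-y\|^2\le\bar t^{\,2}\le3\Big(t_K^2+\tfrac12(t_K-\bar t)^2\Big)\le\frac3h\|w-y\|\,\|v\|.$$

This is the last inequality in (3.1). □

When $\mu>1/4$, the next step permits larger values of $r$.

**Lemma 3.2.** *Suppose $0<r<\lambda<\mu/L$. Put $y_0=w$ and $y_k=R_\lambda(w,Ay_{k-1})$. For all sufficiently large $K$, independently of $w$, the pair*

$$y=y_K,\qquad v=\lambda^{-1}J(w-y_K)+Ay_K-Ay_{K-1}$$

*defines an $r$-step.*

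*Proof.* By Definition 2.2, $v\in(A+B)y$. Monotonicity of $B$ and (2.1) show that $R_\lambda(w,\cdot)$ is $(\lambda/\mu)$-Lipschitz. Thus $R_\lambda(w,A\,\cdot)$ is a contraction with constant $\kappa=\lambda L/\mu$.

Let $y^*$ be its fixed point and put $D=\|w-y^*\|$. Then $\|y_k-y^*\|\le\kappa^kD$, so

$$t:=\|w-y\|\ge(1-\kappa^K)D,\qquad \|y_K-y_{K-1}\|\le2\kappa^{K-1}D.$$

Consequently $\|\lambda v-J(w-y)\|\le\varepsilon t$, where $\varepsilon=2\lambda L\kappa^{K-1}/(1-\kappa^K)$. It follows that

$$\lambda\langle w-y,v\rangle\ge(1-\varepsilon)t^2,\qquad (1-\varepsilon)t\le\lambda\|v\|\le(1+\varepsilon)t.$$

Choose $K$ so large that $\lambda(1-\varepsilon)/(1+\varepsilon)^2\ge r$. □

Together, Lemmas 3.1 and 3.2 supply an $r$-step with $r>\rho$ whenever

$$0\le\rho L<\max\{1/4,\mu\}. \tag{3.7}$$

**Lemma 3.3.** *Under (3.7), $\mathcal M_\rho$ is a closed convex subset of $(A+B)^{-1}0$. If $A+B$ is also $\rho$-cohypomonotone, the two sets are equal.*

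*Proof.* The set $\mathcal M_\rho$ is defined by continuous affine inequalities, so it is closed and convex. Let $p\in\mathcal M_\rho$, and apply an $r$-step with $r>\rho$ at $w=p$. Then

$$r\|v\|^2\le\langle p-y,v\rangle\le\rho\|v\|^2.$$

Thus $v=0$, and (3.1) gives $y=p$. The reverse inclusion follows from (1.3) with $v'=0$. □

For a pair $(y,v)$ produced at $w$ by an $r$-step with $r>\rho$, put

$$H(y,v)=\{x\in E:\ \langle y-x,v\rangle\ge-\rho\|v\|^2\}.$$

This set contains $\mathcal M_\rho$. Every $x\in H(y,v)$ satisfies $\langle w-x,v\rangle\ge(r-\rho)\|v\|^2$, and hence

$$(r-\rho)\|v\|\le\|w-x\|. \tag{3.8}$$

The projection $\Pi_{H(y,v)}w$ has the form $J^{-1}(Jw-tv)$ with $t\ge0$, so it requires solving one scalar equation.

### 3.2. Relaxed inertial Halpern algorithm

**Theorem 3.1.** *Let $E$ be a uniformly convex smooth real Banach space. Let $A$ be $L$-Lipschitz, $B$ maximal monotone and $T$ relatively nonexpansive, with $\Omega\ne\emptyset$. Suppose that $A+B$ is $\rho$-cohypomonotone and that (3.7) holds. Fix an $r$-step with $r>\rho$. Given $u,x_0,x_1\in E$, define*

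$$\begin{cases}w_n=J^{-1}\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big),\\ (y_n,v_n)=\text{the output of the } r\text{-step at } w_n,\\ z_n=\Pi_{H(y_n,v_n)}w_n,\\ u_n=J^{-1}\big(\beta_nJz_n+(1-\beta_n)JTz_n\big),\\ x_{n+1}=J^{-1}\big((1-\theta_n)Jw_n+\theta_n(\gamma_nJu+(1-\gamma_n)Ju_n)\big).\end{cases} \tag{3.9}$$

*Assume that*

- (C1) *$\theta_n\in(0,1]$, $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\theta_n\gamma_n=\infty$;*
- (C2) *$\beta_n\in(0,1)$ and $\liminf\beta_n(1-\beta_n)>0$;*
- (C3) *$0\le\alpha_n\le\alpha<1$, and $\epsilon_n:=\phi(x_n,w_n)+\alpha_n\phi(x_n,x_{n-1})$ is summable.*

*Then $\{x_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof.* By Lemma 3.3, $\Omega=\mathcal M_\rho\cap F(T)$ is closed and convex. Put

$$p=\Pi_\Omega u,\qquad a_n=\phi(p,x_n),\qquad h_n=J^{-1}\big(\gamma_nJu+(1-\gamma_n)Ju_n\big).$$

We first prove boundedness. Two applications of D3 give

$$\begin{aligned}\phi(p,w_n)&=a_n+\phi(x_n,w_n)+2\alpha_n\langle x_n-p,Jx_n-Jx_{n-1}\rangle\\&=a_n+\alpha_n(a_n-a_{n-1})+\epsilon_n.\end{aligned} \tag{3.10}$$

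Since $p\in H(y_n,v_n)\cap F(T)$, Lemma 2.1 and D2 yield

$$\phi(p,u_n)\le\phi(p,w_n)-\Delta_n, \tag{3.11}$$

where

$$\Delta_n=\phi(z_n,w_n)+\beta_n\phi(u_n,z_n)+(1-\beta_n)\phi(u_n,Tz_n).$$

Suppose that, for some $c\ge0$,

$$\phi(p,h_n)\le(1-\gamma_n)\phi(p,w_n)+\gamma_nc\quad\text{for all large } n. \tag{3.12}$$

Then D2 gives $a_{n+1}\le(1-\theta_n\gamma_n)\phi(p,w_n)+\theta_n\gamma_nc$. By (3.10) and Lemma 2.4, it follows that $\limsup a_n\le c$.

By D2 and (3.11), inequality (3.12) holds with $c=\phi(p,u)$. Hence $\{x_n\}$ and $\{w_n\}$ are bounded. Since $\phi(p,Tz_n)\le\phi(p,z_n)\le\phi(p,w_n)$, the sequences $\{z_n\}$, $\{Tz_n\}$, $\{u_n\}$ and $\{h_n\}$ are bounded too.

**Claim.** Inequality (3.12) holds for every $c>0$.

*Proof of claim.* Apply Lemma 2.2 with $x^*=Jh_n$ and $y^*=-\gamma_n(Ju-Jp)$, and then use D2 and (3.11). This gives

$$\phi(p,h_n)\le(1-\gamma_n)\big(\phi(p,w_n)-\Delta_n\big)+2\gamma_n\langle h_n-p,Ju-Jp\rangle.$$

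If the claim fails for some $c>0$, then along a subsequence

$$2\gamma_n\langle h_n-p,Ju-Jp\rangle>\gamma_nc+(1-\gamma_n)\Delta_n. \tag{3.13}$$

All limits below are taken along this subsequence. We may assume that $w_n\rightharpoonup\bar x$.

By (3.13) and boundedness, $\Delta_n\to0$. Condition (C2) and Lemma 2.3 give

$$\|z_n-w_n\|\to0,\qquad\|u_n-z_n\|\to0,\qquad\|u_n-Tz_n\|\to0.$$

Thus $z_n\rightharpoonup\bar x$ and $\|z_n-Tz_n\|\to0$, so $\bar x\in F(T)$.

By (3.8) with $x=z_n$, we have $\|v_n\|\to0$. Then (3.1) gives $y_n\rightharpoonup\bar x$. For any $y$ and $v\in(A+B)y$, we can therefore pass to the limit in

$$\langle y-y_n,v-v_n\rangle\ge-\rho\|v-v_n\|^2.$$

This shows that $\bar x\in\mathcal M_\rho$, and hence $\bar x\in\Omega$.

Finally, $\|Jh_n-Ju_n\|\to0$, so $\|h_n-u_n\|\to0$ and $h_n\rightharpoonup\bar x$. Dividing (3.13) by $\gamma_n$ and passing to the limit gives $2\langle\bar x-p,Ju-Jp\rangle\ge c>0$. This contradicts Lemma 2.1 and proves the claim.

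Consequently $\limsup a_n\le c$ for every $c>0$. By Lemma 2.3, $x_n\to p$. □

**Remark 3.1.** Condition (C3) can be enforced while the algorithm runs, because for fixed $x_n,x_{n-1}$ the quantity $\epsilon_n$ tends to zero with $\alpha_n$. When $\mu>0$, the inertial rule of [1] implies (C3), by (2.1).

The printed hypotheses of [1, Theorem 3.5] allow $\beta_n\equiv1$ and $\sum\theta_n<\infty$. Both cases have to be excluded, as in (C1) and (C2). To see this, take $E=\mathbb R$, $A=B=T=0$, $u=x_1=1$ and $\alpha_n=0$, so that $\Omega=\{0\}$. If $\beta_n\equiv1$, then $x_n\equiv1$. If $\theta_n=2^{-n}$, then $x_n\ge\prod_{k\ge1}(1-2^{-k})>0$.

**Remark 3.2.** If $\mu>0$, the projection in (3.9) may be replaced by the explicit formula

$$z_n=J^{-1}\big(Jw_n-\mu(r-\rho)v_n\big).$$

Indeed, D3 and (2.1) give $\phi(p,z_n)\le\phi(p,w_n)-\mu(r-\rho)^2\|v_n\|^2$. The proof then applies with $\mu(r-\rho)^2\|v_n\|^2$ in place of $\phi(z_n,w_n)$ in $\Delta_n$.

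### 3.3. Inertial shrinking projection algorithm

Cohypomonotonicity was needed above to identify weak cluster points. The shrinking projection technique of [20], combined with inertia as in [4], avoids that step. Its cost is that all earlier half-spaces are retained.

**Theorem 3.2.** *Let $E$ be uniformly convex and smooth. Let $A$ be $L$-Lipschitz, $B$ maximal monotone and $T$ relatively nonexpansive. Suppose that (3.7) holds and that $\mathcal M_\rho\cap F(T)\ne\emptyset$. Fix an $r$-step with $r>\rho$ and a bounded real sequence $\{\alpha_n\}$. Starting from $C_1=E$ and $x_0=x_1=u$, define*

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ (y_n,v_n)=\text{the output of the } r\text{-step at } w_n,\\ C_{n+1}=\{x\in C_n\cap H(y_n,v_n):\ \phi(x,Tw_n)\le\phi(x,w_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}u.\end{cases} \tag{3.14}$$

*Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Fix $p\in\mathcal M_\rho\cap F(T)$. Each $C_n$ is defined by continuous affine inequalities and contains $p$. For $m\ge n$, Lemma 2.1 gives

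$$\phi(x_m,x_n)+\phi(x_n,u)\le\phi(x_m,u)\le\phi(p,u).$$

Thus $\{x_n\}$ is bounded, and $\{\phi(x_n,u)\}$ is nondecreasing and convergent. By Lemma 2.3, $\{x_n\}$ is a Cauchy sequence. Denote its limit by $\bar x$. Then $w_n\to\bar x$ as well.

By (3.8) with $x=x_{n+1}$, we have $v_n\to0$, and (3.1) gives $y_n\to\bar x$. Since $v_n-Ay_n\in By_n$ and the graph of $B$ is closed, $0\in(A+B)\bar x$.

By D1, $\phi(x_{n+1},Tw_n)\le\phi(x_{n+1},w_n)\to0$. Lemma 2.3 now gives $\|w_n-Tw_n\|\to0$, so $\bar x\in F(T)$. □

### 3.4. Sharpness

We first show that algorithm (1.2) had to be changed.

**Example 3.1.** Let $E=\ell_{3/2}^3$, and write its points as $(t,x')\in\mathbb R\times\mathbb R^2$. For $0<a\le1/10$, put

$$A(t,x')=(0,Mx'),\qquad M=\begin{pmatrix}-a&-1\\1&-a\end{pmatrix}.$$

Take $B=0$, $T=I$ and $u=(1,0,0)$. Then $\Omega=\mathbb Ru$, and $A$ is Lipschitz with $L=\sqrt{1+a^2}$. Moreover,

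$$\langle x,Ax\rangle=-a\|x'\|_2^2\ge-2a\|Ax\|_3^2,$$

so $A$ is $2a$-cohypomonotone.

Run (1.2) with $\alpha_n=0$, $\theta_n\in(0,1]$, $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $0<\lambda\le\lambda_n\le1/2$. This covers the step sizes allowed in [1]. If $Jx_1=(1,\zeta_1)$, then $Jx_n=(1,\zeta_n)$, where

$$\zeta_{n+1}=(1-\theta_n\gamma_n)\zeta_n-\theta_n(1-\gamma_n)\lambda_nMs\big(\zeta_n-\lambda_nMs(\zeta_n)\big).$$

Here $s(\zeta)=(1+\|\zeta\|_3^3)^{-1/3}j(\zeta)$ and $j(\zeta)_i=\zeta_i|\zeta_i|$.

We have $\|s(\zeta)\|_{3/2}\le\|\zeta\|_3$ and $\lambda_nL(1+\lambda_nL)\le4/5$. Therefore

$$\|\zeta_{n+1}\|_3\ge\tfrac15(1-\gamma_n)\|\zeta_n\|_3. \tag{3.15}$$

As $\zeta\to0$, we have $s(\zeta-\lambda_nMs(\zeta))=j(\zeta)+O(\|\zeta\|_3^3)$, uniformly in $n$. Hence

$$\langle j(\zeta_n),\zeta_{n+1}-\zeta_n\rangle=\theta_n\Big[(1-\gamma_n)\lambda_n\big(a\|\zeta_n\|_4^4+O(\|\zeta_n\|_3^5)\big)-\gamma_n\|\zeta_n\|_3^3\Big].$$

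Choose $\delta>0$ small and then $n_0$ large. For $n\ge n_0$ we then have $\gamma_n\le1/2$, and the last expression is nonnegative whenever $\delta/10\le\|\zeta_n\|_3\le\delta$. In that range $\|\zeta_{n+1}\|_3\ge\|\zeta_n\|_3$, because $3j$ is the gradient of the convex function $\|\cdot\|_3^3$.

Together with (3.15), this shows that the inequality $\|\zeta_n\|_3\ge\delta/10$ is preserved from $n_0$ onward. By (3.15), it holds at $n_0$ if $\zeta_1$ is large enough. For such a starting point, $\{x_n\}$ has no cluster point in $\Omega$.

Next we show that no other choice of trial points improves Lemma 3.1 uniformly over the spaces of Theorem 1.1. The proof uses a resisting oracle in the sense of [14].

**Theorem 3.3.** *Let $K\ge1$ and $\rho>K/(4(K+1))$. There are $N\in\mathbb N$ and $p_0\in(1,2]$ such that the following holds in $E=\ell_p^N$ for $1<p\le p_0$.*

*Consider any deterministic rule that chooses points $\xi_0,\dots,\xi_K$, each from the values of $A$ at the preceding points. There is a monotone, affine, $1$-Lipschitz operator $A$ that has a zero, satisfies $A0\ne0$, and obeys*

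$$\langle0-\xi_k,A\xi_k\rangle\le\rho\|A\xi_k\|^2,\qquad k=0,\dots,K. \tag{3.16}$$

*In particular, for a suitable such $A$, algorithms (3.9) and (3.14) with this $\rho$, step (3.2), $B=0$, $T=I$ and $u=x_0=x_1=0$ remain at the nonsolution $0$.*

*Proof.* Let $\delta>0$ be small, let $m\ge(K+1)/\delta$ be an integer, and put $N=m^{K+1}$. With $1/p+1/q=1$, set

$$\Lambda=N^{2/q}(1+3\delta)\big(1+2(K+1)\delta\big).$$

Choosing first $\delta<1/(5K^2)$ small and then $p_0$ close to $1$, we can ensure that

$$\frac{K}{4(K+1)}\cdot\frac{\Lambda}{(1-5K^2\delta)^2}\le\rho. \tag{3.17}$$

*Construction.* Let $S_0=\{1,\dots,N\}$. Once $\xi_k$ has been chosen, let $X_k$ be the span of $\xi_0,\dots,\xi_k$. Sum the absolute values of the vectors of an Auerbach basis of $(X_k,\|\cdot\|_1)$. This gives weights $\omega_i\ge0$ with

$$\sum_i\omega_i\le K+1,\qquad |x_i|\le\omega_i\|x\|_1\quad(x\in X_k).$$

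Let $S_{k+1}$ consist of $|S_k|/m$ indices of $S_k$ with the smallest weights. The indicator $\mathbf 1_{S_{k+1}}$, viewed as a functional on $(X_k,\|\cdot\|_1)$, has norm at most $\delta$. By the Hahn–Banach theorem, there is $f_{k+1}\in\mathbb R^N$ with

$$f_{k+1}|_{X_k}=0,\qquad\|f_{k+1}-\mathbf 1_{S_{k+1}}\|_\infty\le\delta.$$

Put $f_{K+2}=0$, $S_{K+2}=\emptyset$ and $\eta_l=\langle x,f_l\rangle$. Define $A=G/\Lambda$, where

$$Gx=(1-\eta_1)f_1+2\sum_{l=1}^{K+1}\eta_l(f_l-f_{l+1})=\sum_{l=1}^{K+1}(1-\eta_1+2\eta_l)(f_l-f_{l+1}). \tag{3.18}$$

At $x=\xi_k$ we have $\eta_l=0$ for $l>k$. Thus $A\xi_k$ depends only on $f_1,\dots,f_{k+1}$, and it can be returned before $\xi_{k+1}$ is chosen. The construction is therefore consistent.

*Properties of $A$.* The first expression in (3.18) gives

$$\langle x,Gx\rangle=\eta_1+\sum_{l=1}^{K+1}(\eta_l-\eta_{l+1})^2. \tag{3.19}$$

Since $G0=f_1\ne0$ and $\langle x,G0\rangle=\eta_1$, the affine operator $G$ is monotone.

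We have $\|2f_l-f_1\|_\infty\le1+3\delta$. The vectors $f_l-f_{l+1}$ lie within $2\delta$, in the maximum norm, of indicators of disjoint sets. The second expression in (3.18) therefore gives

$$\|Gx-G0\|_\infty\le(1+3\delta)\big(1+2(K+1)\delta\big)\|x\|_1.$$

Hence $A$ is $1$-Lipschitz from $\ell_p^N$ to $\ell_q^N$.

Choose $i_j\in S_j\setminus S_{j+1}$ for $1\le j\le K+1$. The matrix $(f_l(i_j))$ is entrywise within $\delta$ of a fixed triangular matrix with unit diagonal. It is invertible provided $\delta$ was chosen small enough in terms of $K$. So some $x$ satisfies $\eta_1=\dots=\eta_{K+1}=-1$, and (3.18) shows that it is a zero of $A$.

*Proof of (3.16).* Let $x=\xi_k$ and $\sigma=-\eta_1$. Since $\eta_{K+1}=0$, (3.19) gives

$$\langle-x,Gx\rangle=\sigma-\sum_{l=1}^K(\eta_l-\eta_{l+1})^2\le\sigma-\frac{\sigma^2}K\le\frac{K}{4(K+1)}(1+\sigma)^2. \tag{3.20}$$

If the left side is nonpositive, there is nothing to prove. Otherwise $0<\sigma<K$, and the sum of squares is less than $K$. It follows that $|\eta_l|\le K$ for every $l$. For $i\in S_{K+1}$, (3.18) then yields

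$$\|Gx\|_q\ge(Gx)_i\ge(1+\sigma)(1-\delta)-4K^2\delta\ge(1-5K^2\delta)(1+\sigma).$$

Combining this with (3.20) and (3.17) proves (3.16).

When $B=0$ and $w=0$, step (3.2) is a rule of the stated kind, with $\xi_k=s_k$. Its output is $(y,v)=(s_K,As_K)$. By (3.16), $0\in H(y,v)$, so neither algorithm moves. □

**Remark 3.3.** The limiting constants $1/4$ and $1$ also arise without reference to any algorithm.

(i) The construction above is modelled on Gossez's skew operator [24]. On $\ell_1$, which lies outside our class of spaces, put

$$(Ax)_i=1+\sum_{j>i}x_j-\sum_{j<i}x_j,\qquad \sigma=\sum_jx_j.$$

Then $L=1$, $\langle x,Ax\rangle=\sigma$ and $\|Ax\|_\infty\ge|1-\sigma|$. Since $\sigma+\frac14(1-\sigma)^2\ge0$, we have $0\in\mathcal M_{1/4}$ for $B=0$, although $A0\ne0$.

(ii) On $\ell_2$, put $Ax=(1,x_1,x_2,\dots)$ and $B=0$. Then $L=1$ and $\langle x,Ax\rangle\ge-\|Ax\|^2$, so $0\in\mathcal M_1$. But $A$ has no zero. Thus, in $\ell_2$, Theorem 3.2 cannot be extended to $\rho L=1$ by any algorithm.

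### 3.5. Corollaries

**Corollary 3.1.** *Under their remaining hypotheses, Theorems 3.1 and 3.2 hold in $L_p$ for $\rho L<\max\{1/4,p-1\}$ if $1<p\le2$, and for $\rho L<1/4$ if $2<p<\infty$.*

**Corollary 3.2.** *Let $E$ be uniformly convex and smooth, and let $A$, $B$, $T$ and $\Omega$ be as in Theorem 1.1. Under (C1)–(C3), algorithm (3.9) with $\rho=0$ and step (3.2) with $K=1$ converges strongly to $\Pi_\Omega u$.*

In Corollary 3.2, each iteration uses two values of $A$, one resolvent and one value of $T$, as in (1.2).

## 4. Applications

### 4.1. Application to $J$-fixed points

Let $E$ be uniformly convex and uniformly smooth. Let $S:E\to E^*$ be relatively $J$-nonexpansive in the sense of [1, Definition 4.6]. Then $T=J^{-1}S$ is relatively nonexpansive, and $F(T)=\{x:Sx=Jx\}$ [1, Remark 4.5]. Applied to this $T$, Theorems 3.1 and 3.2 approximate zeros of $A+B$ that are $J$-fixed points of $S$, without monotonicity of $A$.

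### 4.2. Application to min-max problems

Let $X$ and $Y$ be uniformly convex and smooth, and give $E=X\times Y$ the $\ell_2$-sum norm. Consider

$$\min_{x\in X}\max_{y\in Y}\ f(x)+\Phi(x,y)-g(y).$$

Here $f$ and $g$ are proper, convex and lower semicontinuous. The function $\Phi$ has an $L$-Lipschitz derivative and need not be convex–concave.

Put $A=(\nabla_x\Phi,-\nabla_y\Phi)$, $B=\partial f\times\partial g$ and $T=I$. The metric resolvent splits into two convex problems, the first of which is

$$\min_{x\in X}\ f(x)+\langle x,a\rangle+\frac1{2\tau}\|x-c\|^2.$$

If $\mathcal M_\rho\neq\emptyset$ for some $\rho$ satisfying (3.7), then Theorem 3.2 gives strong convergence to a stationary point.

### 4.3. Conclusion

Problem (1.1) admits strongly convergent Tseng-type algorithms in every uniformly convex smooth space when $\rho L<1/4$, either under cohypomonotonicity with $\Omega\neq\emptyset$ or given a common weak Minty solution. The constant $K/(4(K+1))$ of the underlying step is the best one that holds in all these spaces with $K+1$ evaluations of $A$.

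Theorem 3.3 concerns separation steps with a fixed number of evaluations. It does not determine the largest admissible value of $\rho L$ in a fixed space $L_p$, $p\ne2$, when that number is unrestricted. We leave this question open.
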